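# On the Condition Numbers of EM and Gradient Ascent for Gaussian Mixtures without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Jordan proved that the EM algorithm for a Gaussian mixture has a smaller condition number than gradient ascent, $\kappa_{EM}<\kappa_{GA}$, when only the means are estimated and the components are well separated. They conjectured that both restrictions can be relaxed. We prove their inequality for the full EM update whenever the overlap is below an absolute constant. We then remove the separation assumption altogether. At every nondegenerate local maximum of every data set, $\kappa_{EM}=O(\kappa_{GA}^2)$. For a correctly specified model in the large-sample limit, $\kappa_{EM}=O(\kappa_{GA}^{4/3})$. The constants depend only on the smallest mixing proportion. We show that both exponents are optimal, so the original inequality is false in general. For a correctly specified model we also prove $\kappa_{EM}=O(\kappa_{GA}^3)$ with an absolute constant.

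## 1 Introduction

The EM algorithm (Dempster, Laird & Rubin, 1977) is the standard method for fitting Gaussian mixtures, and it is known to be slow when the components overlap (Redner & Walker, 1984). Xu and Jordan (1995) asked whether gradient ascent does any better. They wrote the EM step as the gradient of the log likelihood multiplied by an explicit matrix $P$. The local speed of gradient ascent is then governed by the condition number $\kappa_{GA}$ of the Hessian $H$, and that of EM by the condition number $\kappa_{EM}$ of $PH$.

Their Theorem 2 assumes known mixing proportions and covariances, and posterior probabilities close to zero or one. It concludes that $\kappa_{EM}<\kappa_{GA}$ and that the largest eigenvalue of $-PH$ tends to one. They conjectured that the theorem extends to the full EM update and, to some degree, to poorly separated components.

Later work has greatly improved the analysis of separated mixtures. Ma, Xu and Jordan (2000) showed that the large-sample rate of EM is $o(e^{1/2-\epsilon})$ as a measure $e$ of the overlap tends to zero. Following Balakrishnan, Wainwright and Yu (2017), contraction on explicit neighborhoods has been proved under logarithmic separation, for spherical components (Kwon & Caramanis, 2020; Segol & Nadler, 2021) and for an unknown common covariance (Bing, Kong & Li, 2026). Kunstner, Kumar and Schmidt (2021) gave local rates in terms of the missing information that do not depend on the parameterization.

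Less is known about how the two algorithms compare when the components overlap. Salakhutdinov, Roweis and Ghahramani (2003) and Naim and Gildea (2012) report experiments in which EM is slower than conjugate gradient or quasi-Newton methods. Zhang, Poupart and Trimponias (2019) compare how EM and gradient methods leave one-cluster regions. Katsevich and Bandeira (2020) argue that the EM step is much too short for location mixtures in high noise. We know of no general bound on $\kappa_{EM}$ in terms of $\kappa_{GA}$ for overlapping components.

In this paper all proportions, means and covariance matrices are estimated, in any dimension and with any number of components. Let $\omega$ be the smallest mixing proportion. We obtain the following comparisons, in which $c$ is an absolute constant.

| Data | Overlap | Comparison |
|---|---|---|
| arbitrary | below an absolute constant | $\kappa_{EM}<\kappa_{GA}$ |
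| arbitrary | unrestricted | $\kappa_{EM}\le 18\,\omega^{-4}\kappa_{GA}^{2}$, optimal exponent |
| correct model | unrestricted | $\kappa_{EM}\le c\,\omega^{-1}\kappa_{GA}^{4/3}$, optimal exponent |
| correct model | unrestricted | $\kappa_{EM}\le c\,\kappa_{GA}^{3}$ |

Section 2 defines the model and the two condition numbers. Section 3 relates the Hessian to $P$ and treats small overlap. Section 4 contains the comparisons without separation, which are our main results. Section 5 shows that the exponents $2$ and $4/3$ cannot be lowered, and Section 6 concludes.

## 2 The model and the two condition numbers

We consider mixtures of $K\ge2$ Gaussians in $\mathbb R^d$:
$$p=\sum_{j=1}^K\alpha_j\phi_j,\qquad h_j=\frac{\alpha_j\phi_j}{p},$$
where $\phi_j$ is the density of $N(m_j,\Sigma_j)$, $\alpha_j>0$, and $\Sigma_j$ is positive definite. We write $E_j$ for expectation under $\phi_j$, $s_j$ for the smallest eigenvalue of $\Sigma_j$, and $\omega=\min_j\alpha_j$. The letter $c$ denotes positive absolute constants, which may change from line to line.

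The data are described by a probability measure $\mu$ with finite fourth moments, such as the empirical distribution of a sample. The log likelihood of the parameter vector $\Theta$ is $l(\Theta)=\int\log p\,d\mu$. We say that the model is *correct* at $\Theta$ if $\mu$ has density $p$.

The directions that respect the constraints on $\Theta$ form the space
$$T=\Big\{v=(a_j,b_j,B_j)_{j=1}^K:\ \sum_ja_j=0,\ B_j=B_j^T\Big\},\qquad |v|^2=\sum_j\big(a_j^2+|b_j|^2+\|B_j\|_F^2\big).$$
Here $a_j,b_j,B_j$ are increments of $\alpha_j,m_j,\Sigma_j$. Let $F$ be the negative Hessian of $l$ on $T$. We use the same letter for a symmetric operator, its quadratic form and its bilinear form. A *regular maximum* is a stationary point at which $F$ is positive definite. The largest and smallest eigenvalues of $F$ are denoted by $\Lambda$ and $\lambda$.

At a stationary point, the matrix of Xu and Jordan (1995, Theorem 1) acts by
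$$P:\quad a\mapsto(\mathrm{diag}(\alpha)-\alpha\alpha^T)a,\qquad b_j\mapsto\frac{\Sigma_jb_j}{\alpha_j},\qquad B_j\mapsto\frac{2\Sigma_jB_j\Sigma_j}{\alpha_j},\tag{1}$$
and the Jacobian of the EM map on $T$ is $I-PF$. At a regular maximum we set
$$\kappa_{GA}=\kappa[F]=\Lambda/\lambda,\qquad\kappa_{EM}=\kappa[PF],$$
where $\kappa[\cdot]$ is the ratio of the extreme eigenvalues. These are the quantities $\kappa[E^THE]$ and $\kappa[E^TPHE]$ of Xu and Jordan. They are continuous in $\Theta$, so a strict inequality at a regular maximum also holds at all late iterates of a run converging to it.

Gradient ascent with the best fixed step has local rate $(\kappa_{GA}-1)/(\kappa_{GA}+1)$. By Lemma 1 below, EM has local rate $1-1/\kappa_{EM}$. Each condition number therefore measures the number of iterations needed per digit of accuracy.

## 3 Connection between the Hessian and the matrix $P$

For $v\in T$, the derivative of $\log(\alpha_j\phi_j)$ along $v$ is
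$$Q_j(x)=\frac{a_j}{\alpha_j}+b_j^T\Sigma_j^{-1}(x-m_j)+\frac12\Big[(x-m_j)^T\Sigma_j^{-1}B_j\Sigma_j^{-1}(x-m_j)-\mathrm{tr}(\Sigma_j^{-1}B_j)\Big].$$
This identifies $T$ with the $K$-tuples of quadratics (polynomials of degree at most two) that satisfy $\sum_j\alpha_jE_jQ_j=0$. The complete information and the missing information are
$$C(v)=\sum_j\alpha_jE_jQ_j^2=\sum_j\Big[\frac{a_j^2}{\alpha_j}+\alpha_jb_j^T\Sigma_j^{-1}b_j+\frac{\alpha_j}2\mathrm{tr}\big((\Sigma_j^{-1}B_j)^2\big)\Big],\tag{2}$$
$$M(v)=\int\sum_{i<j}h_ih_j(Q_i-Q_j)^2\,d\mu.\tag{3}$$
By Eq. (2), the largest eigenvalue $\gamma$ of $C$ satisfies
$$\gamma\le\max_j\max\Big\{\frac1{\alpha_j},\ \frac{\alpha_j}{s_j},\ \frac{\alpha_j}{2s_j^2}\Big\}.\tag{4}$$

The identity $F=C-M$ in the next lemma is the classical missing information principle (Dempster, Laird & Rubin, 1977; Louis, 1982).

**Lemma 1** *The point $\Theta$ is stationary if and only if*
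$$\int h_jR\,d\mu=\alpha_jE_jR\quad\text{for every }j\text{ and every quadratic }R.\tag{5}$$
*At a stationary point, $P=C^{-1}$ on $T$ and $F=C-M$. At a regular maximum the largest eigenvalue of $PF$ is exactly one, and*
$$\kappa_{EM}=\max_{v\ne0}\frac{C(v)}{F(v)}\le\frac\gamma\lambda,\qquad\kappa_{EM}\,\kappa_{GA}\ge\kappa[C].\tag{6}$$

**Proof.** The derivative of $l$ along $v$ is $\sum_i\int h_iQ_i\,d\mu$. It vanishes if Eq. (5) holds, and the choice $Q_i=\delta_{ij}R-\alpha_jE_jR$ gives the converse. Comparing Eqs. (1) and (2) gives $PC=I$ on $T$.

Let $Q_j'$ be the second derivative of $\log(\alpha_j\phi_j)$ along $v$. It is a quadratic in $x$. The second derivative of $\log p$ is
$$\sum_jh_jQ_j'+\sum_{i<j}h_ih_j(Q_i-Q_j)^2.$$
Since $\int\alpha_j\phi_j=\alpha_j$ is linear in $\Theta$, we have $E_jQ_j'=-E_jQ_j^2$. Equation (5) now gives $F=C-M$.

Thus $F\preceq C$, and the eigenvalues of $C^{-1}F$ are at most one. If all the $Q_j$ equal the same nonzero quadratic, with mean zero under $p$, then $M(v)=0$. So one is an eigenvalue. Equation (6) follows, its last inequality from $F\preceq C\preceq\kappa_{EM}F$. $\square$

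Xu and Jordan neglect the terms containing $h_j(1-h_j)$. We measure these terms by the *overlap*
$$\eta=\max_j\ \sup_R\frac{\int h_j(1-h_j)R^2\,d\mu}{\alpha_jE_jR^2},$$
where $R$ ranges over nonzero quadratics.

**Theorem 1** *At every regular maximum, $\kappa_{EM}\kappa_{GA}\ge K/\sqrt2$. If $\eta<1/2$, then*
$$\kappa_{EM}\le\frac1{1-2\eta},\qquad\frac{\kappa_{GA}}{\kappa_{EM}}\ge\frac{K(1-2\eta)^2}{\sqrt2}.$$
*In particular, $\kappa_{EM}<\kappa_{GA}$ whenever $\eta\le0.07$. For a correct model it suffices that $E_j(1-h_j)\le10^{-4}$ for all $j$.*

**Proof.** (1) Choose $j$ with $\alpha_j=\omega$. The direction with $a_j=1$ and $a_i=-1/(K-1)$ for $i\ne j$ has squared norm $K/(K-1)$. By Cauchy–Schwarz it has $C\ge1/\omega+1/(1-\omega)$. Hence $\gamma\ge(1-1/K)/(\omega(1-\omega))$.

Both $\omega/s_j$ and $\omega/(2s_j^2)$ are eigenvalues of $C$. Therefore
$$\kappa[C]^2\ge\frac{\gamma\cdot\omega/(2s_j^2)}{(\omega/s_j)^2}\ge\frac{1-1/K}{2\omega^2(1-\omega)}\ge\frac{K^2}2,$$
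because $\omega^2(1-\omega)$ increases on $(0,1/K]$. The first claim follows from Eq. (6).

(2) By Eq. (3), $M(v)\le2\sum_j\int h_j(1-h_j)Q_j^2\,d\mu\le2\eta\,C(v)$. This bounds $\kappa_{EM}$, and part (1) then bounds the ratio. The ratio exceeds one for $\eta\le0.07$, since $\sqrt2\,(0.86)^2>1$.

(3) Gaussian hypercontractivity gives $(E_jR^6)^{1/3}\le25E_jR^2$ for quadratics (Janson, 1997, Theorem 5.10). For a correct model, Hölder's inequality then yields
$$\int h_j(1-h_j)R^2d\mu=\alpha_jE_j[(1-h_j)R^2]\le25\,[E_j(1-h_j)]^{2/3}\,\alpha_jE_jR^2.$$
Finally, $25\cdot10^{-8/3}<0.07$. $\square$

Theorem 1 proves the conjectured extension to the full update. That $\kappa_{EM}$ tends to one with vanishing overlap is due to Ma, Xu and Jordan (2000). The additional point is that no choice of parameters makes $C$ perfectly conditioned. This gives a strict comparison at a fixed level of overlap, uniformly in the dimension, the proportions and the covariances.

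## 4 Convergence rate comparisons without separation

From here on the overlap is unrestricted. Linear algebra alone gives $\kappa_{EM}\le\kappa[C]\,\kappa_{GA}$, but $\kappa[C]$ is unbounded as the covariances vary. Our bounds do not involve the covariances. We begin with arbitrary data.

**Theorem 2** *For any data, at every regular maximum,*
$$\kappa_{EM}\le18\,\omega^{-4}\kappa_{GA}^2.$$

**Proof.** (1) We first show that
$$\Lambda\ge\frac{\alpha_j^2}{6s_j}\quad\text{for every }j.\tag{7}$$
Let $u$ be a unit eigenvector of $\Sigma_j$ for $s_j$. Put $z=u^T(x-m_j)/\sqrt{s_j}$ and $h=h_j$. The direction whose only nonzero entry is $b_j=\sqrt{s_j}\,u$ has $Q_j=z$ and squared norm $s_j$. By Lemma 1, the value of $F$ on it is
$$f=\alpha_j-\int h(1-h)z^2d\mu=\int h^2z^2d\mu.$$

At a maximum we have $M\preceq C$. Applied to $Q_i=\delta_{ij}z^2-\alpha_j$, this gives $\int h(1-h)z^4d\mu\le3\alpha_j$. Pointwise,
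$$h(1-h)z^2\le(h^2z^2)^{1/3}\big(h(1-h)z^4\big)^{1/3}.$$
Hölder's inequality therefore gives $\alpha_j-f\le(3\alpha_jf)^{1/3}$. If $f<\alpha_j^2/6$, the left side exceeds $5\alpha_j/6$ and the right side is below $2^{-1/3}\alpha_j<5\alpha_j/6$. This contradiction proves Eq. (7).

(2) We bound each term of Eq. (4) after dividing by $\lambda$. The direction $a_1=-a_2=1$ and the inequality $F\preceq C$ give $\lambda\le1/\omega$. Equation (7) then gives
$$\frac{\alpha_j}{s_j\lambda}\le\frac{6\kappa_{GA}}\omega,\qquad\frac{\alpha_j}{2s_j^2\lambda}\le\frac{18\Lambda^2}{\omega^3\lambda}=\frac{18\lambda\kappa_{GA}^2}{\omega^3}\le\frac{18\kappa_{GA}^2}{\omega^4}.$$
The inequality $F\preceq C$ also gives $\lambda\le\alpha_j/(2s_j^2)\le18\Lambda^2/\omega^3$. Hence
$$\frac1{\alpha_j\lambda}=\frac{\lambda\kappa_{GA}^2}{\alpha_j\Lambda^2}\le\frac{18\kappa_{GA}^2}{\omega^4}.$$
The theorem follows from Eq. (6). $\square$

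We now turn to a correct model. Here $\Theta$ is stationary and $F$ is the Fisher information:
$$F(v)=\int\frac{\dot p^2}{p}\,dx,\qquad\dot p=\sum_j\alpha_jQ_j\phi_j.\tag{8}$$
This case also describes large samples. Suppose that $F$ is positive definite and that the data are drawn independently from $p$. The sample gradient and Hessian converge almost surely, uniformly near $\Theta$. The sample likelihood therefore eventually has a regular maximum tending to $\Theta$, and its two condition numbers tend to those studied here.

**Theorem 3** *Suppose that the model is correct at a regular maximum $\Theta$. Then, with an absolute constant $c$,*
$$\kappa_{EM}\le c\,\min\big\{\omega^{-1}\kappa_{GA}^{4/3},\ \kappa_{GA}^3\big\}.\tag{9}$$
*Moreover, let $\tau$ be the largest total variation distance between two components, and let $V$ be the smallest eigenvalue of the covariance matrix of $p$. Then*
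$$\kappa_{EM}\le\omega^{-1}\max\Big\{3,\ \min\Big(\frac1{2\tau^2},\,KV\Big)\Big\}\,\kappa_{GA}.\tag{10}$$

For example, if a single pair of components is at distance at least $0.41$, then $\kappa_{EM}\le3\kappa_{GA}/\omega$, however much the others overlap.

The proof shows that EM loses at most a factor of order $\omega^{-1}\max(1,1/\Lambda)$, and that a small $\Lambda$ forces $\lambda$ to be far smaller still. We need three lemmas, all for a correct model.

**Lemma 2** *For every $j$,*
$$\Lambda\ge\max\Big\{\frac{2\alpha_j^2}{\pi s_j},\ \frac{\alpha_j^2}{5s_j^2},\ 2\tau^2,\ \frac1{KV},\ \frac12\int\frac{(\phi_j-p)^2}p\Big\}.$$

**Proof.** By Eq. (8) and Cauchy–Schwarz,
$$\Big(\int f\dot p\Big)^2\le F(v)\int f^2p\tag{11}$$
for every $f\in L^2(p)$. In particular $F(v)\ge\|\dot p\|_1^2$.

Take $u$ and $z$ as in the proof of Theorem 2. The unit direction $b_j=u$ has $\|\dot p\|_1=\alpha_j\sqrt{2/(\pi s_j)}$. The unit direction $B_j=uu^T$ has
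$$\|\dot p\|_1=\frac{\alpha_jE_j|z^2-1|}{2s_j}=\sqrt{\frac2{\pi\mathrm e}}\,\frac{\alpha_j}{s_j},$$
and $2/(\pi\mathrm e)>1/5$. The direction $a_i=-a_k=1$ has $\dot p=\phi_i-\phi_k$ and squared norm $2$. This proves the first three bounds.

For the fourth, let $w$ be a unit vector along which $p$ has variance $V$. Apply Eq. (11) with $b_i=\alpha_iw$ for all $i$, and with $f$ equal to $w^Tx$ minus its mean. This gives $\Lambda V\ge\sum_i\alpha_i^2\ge1/K$. For the fifth, the direction $a_i=\delta_{ij}-\alpha_i$ has $\dot p=\phi_j-p$ and squared norm at most $2$. $\square$

The next lemma constructs a very flat direction when the components are close. It is modeled on the $[2/2]$ Padé approximant of the exponential. Put
$$\rho_{ij}=\big|\Sigma_i^{-1/2}(m_j-m_i)\big|+\tfrac12\big\|\Sigma_i^{-1/2}\Sigma_j\Sigma_i^{-1/2}-I\big\|_F,\qquad s=\min_js_j.$$

**Lemma 3** *Suppose that $\rho_{ij}\le\epsilon\le1/16$ for all $i,j$. Let $m=m_2-m_1$ and $\Delta=\Sigma_2-\Sigma_1$. Define $v^*\in T$ by*
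$$a_2=-a_1=1,\qquad\alpha_1b_1=\alpha_2b_2=-\frac m2,\qquad\alpha_1B_1=-\frac\Delta2-\frac{mm^T}6,\qquad\alpha_2B_2=-\frac\Delta2+\frac{mm^T}6,$$
*with all other entries zero. Then*
$$F(v^*)\le c\Big(\epsilon^{10}+\frac{\epsilon^4\|\Delta\|_F^2}{s^2}\Big),\qquad\int\frac{(\phi_2-\phi_1)^2}p\le c\,\epsilon^2.$$

**Proof.** (1) By convexity, $1/p\le\sum_i\alpha_i/\phi_i$. It suffices to bound $\int\dot p^2/\phi_i$ for each $i$. This integral is invariant under affine changes of variable, and the definition of $v^*$ commutes with them. So we work in coordinates in which $\phi_i$ is standard normal.

In these coordinates all covariances are at most $\frac98I$, so $\dot p/\phi_i\in L^2(\phi_i)$. Parseval's identity for Hermite polynomials gives
$$\int\frac{\dot p^2}{\phi_i}=\|G\|^2:=\sum_\beta\beta!\,G_\beta^2,\qquad\text{where}\quad G(t)=\sum_\beta G_\beta t^\beta=\int\mathrm e^{t^Tx-|t|^2/2}\,\dot p(x)\,dx.$$

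Write $q_j(t)=m_j^Tt+\frac12t^T(\Sigma_j-I)t$ in the new coordinates. For any direction,
$$G=\sum_j\mathrm e^{q_j}\big(a_j+\alpha_jb_j^Tt+\tfrac12\alpha_jt^TB_jt\big).$$
Let $q=q_2-q_1=\ell+g$, with $\ell$ a linear form and $g$ a quadratic form. For $v^*$ we obtain
$$
\begin{aligned}
G&=\mathrm e^{q_1}\Big[\mathrm e^q\Big(1-\frac q2+\frac{\ell^2}{12}\Big)-\Big(1+\frac q2+\frac{\ell^2}{12}\Big)\Big]\\
&=\frac{\mathrm e^{q_1}}{12}\Big[\sum_{n\ge5}(n-3)(n-4)\frac{q^n}{n!}-g\,(q+\ell)\sum_{n\ge1}\frac{q^n}{n!}\Big].
\end{aligned}\tag{12}
$$
The second line follows by substituting $\ell^2=q^2-g(q+\ell)$ and expanding $\mathrm e^q$.

(2) For $f(t)=b^Tt+t^TAt$ with $A$ symmetric, put $[f]=|b|+\|A\|_F$. A homogeneous polynomial $\langle S,t^{\otimes k}\rangle$ has norm $\sqrt{k!}\,\|\mathrm{sym}\,S\|_F\le\sqrt{k!}\,\|S\|_F$. Frobenius norms multiply under tensor products, so in every dimension
$$\|f_1\cdots f_n\|\le\sqrt{(2n)!}\,\prod_k[f_k]\le2^nn!\prod_k[f_k].$$

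We have $[q_1]\le\epsilon$, $[q]\le2\epsilon$ and $[q+\ell]\le4\epsilon$. Also $[g]\le\delta$, where $\delta=\|\Delta\|_F/s$ is computed in the original coordinates. Consequently
$$\frac{\|q_1^kq^n\|}{k!\,n!}\le(8\epsilon)^{k+n},\qquad\frac{\|q_1^kq^ng(q+\ell)\|}{k!\,n!}\le16(k+n+2)^2(8\epsilon)^{k+n}\epsilon\delta.$$
Since $8\epsilon\le1/2$, summing in Eq. (12) gives $\|G\|\le c(\epsilon^5+\epsilon^2\delta)$. This is the first claim. For $\dot p=\phi_2-\phi_1$ we have $G=\mathrm e^{q_1}(\mathrm e^q-1)$, and the same estimates give $\|G\|\le c\epsilon$. $\square$

**Lemma 4** *The Fisher information of every Gaussian mixture with $K\ge2$ satisfies $\lambda\le c\Lambda^4$.*

**Proof.** Since $\lambda\le\Lambda$, we may assume that $\Lambda\le10^{-5}$.

(1) We show that all components are close. By Lemma 2,
$$\int(\sqrt{\phi_j}-\sqrt p)^2\le\int\frac{(\phi_j-p)^2}p\le2\Lambda.$$
The triangle inequality then gives $A:=\int\sqrt{\phi_i\phi_j}\ge1-4\Lambda$.

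Choose coordinates in which $\phi_i$ is standard normal and $\phi_j$ has mean $y$ and covariance $\mathrm{diag}(1+\delta_k)$. Evaluating the Gaussian integral gives
$$\prod_k\exp\Big(\frac{y_k^2}{2+\delta_k}\Big)\Big(1+\frac{\delta_k^2}{4(1+\delta_k)}\Big)=A^{-4}\le1+17\Lambda.$$
Every factor is at least one. It follows first that $|\delta_k|\le1/2$, and then that $\frac25|y|^2+\frac16\sum_k\delta_k^2\le17\Lambda$. By Cauchy–Schwarz,
$$\rho_{ij}\le\epsilon:=\sqrt{68\Lambda}<1/16.$$

(2) Choose $i$ with $s_i=s$ and a corresponding unit eigenvector $u$. Part (1) gives $E_j(u^T(x-m_i))^2\le s(1+2\epsilon+\epsilon^2)\le2s$ for every $j$. Hence $V\le2s$, and Lemma 2 gives
$$\frac1{Ks}\le2\Lambda.$$

(3) Number the components so that $\alpha_1\le\alpha_2$ are the two smallest proportions. Then $\alpha_1\le1/K$ and $\alpha_2\le2/K$. The direction $v^*$ satisfies $\alpha_1B_1+\alpha_2B_2=-\Delta$, so
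$$|v^*|^2\ge2+\frac{\|\Delta\|_F^2}{\alpha_1^2+\alpha_2^2}\ge2+\frac{K^2\|\Delta\|_F^2}5.$$
Lemma 3 and part (2) now give
$$\lambda\le\frac{F(v^*)}{|v^*|^2}\le c\Big(\Lambda^5+\frac{\Lambda^2}{K^2s^2}\Big)\le c\Lambda^4.\qquad\square$$

**Proof of Theorem 3.** (1) Equation (4) and the first two bounds of Lemma 2 give $\gamma\le\max\{1,3\Lambda\}/\omega$. By Eq. (6),
$$\kappa_{EM}\le\omega^{-1}\max\{3,1/\Lambda\}\,\kappa_{GA}.\tag{13}$$
The third and fourth bounds of Lemma 2 now give Eq. (10). Lemma 4 says that $1/\Lambda\le c\,\kappa_{GA}^{1/3}$, which gives the first bound in Eq. (9).

(2) To remove $\omega$, we show that a small proportion also makes gradient ascent ill conditioned. Choose $j$ with $\alpha_j=\omega$, and take $u,z,h$ as in the proof of Theorem 2. The last bound of Lemma 2 reads
$$\int h^2p\le\omega^2(1+2\Lambda).$$
The directions $b_j=\sqrt{s_j}\,u$ and $B_j=2s_juu^T$ give, respectively,
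$$\int h^2z^2p\ge\lambda s_j,\qquad\int h^2(z^2-1)^2p\le4\Lambda s_j^2.$$
Write $z^2=1+(z^2-1)$ and apply Cauchy–Schwarz. Since $\omega/s_j\le3\sqrt\Lambda$ by Lemma 2, we obtain
$$\lambda\le\frac{\omega^2(1+2\Lambda)}{s_j}+2\omega\sqrt{\Lambda(1+2\Lambda)}\le5\omega\sqrt\Lambda\,(1+2\Lambda).$$
Thus $\omega^{-1}\le5\kappa_{GA}(\Lambda^{-1/2}+2\Lambda^{1/2})$, and Eq. (13) yields
$$\kappa_{EM}\le c\,\kappa_{GA}^2\max\{\Lambda^{1/2},\Lambda^{-3/2}\}.$$
From $\lambda\le\omega/s_j\le3\sqrt\Lambda$ we get $\Lambda^{1/2}\le3\kappa_{GA}$. From Lemma 4 we get $\Lambda^{-3/2}\le c\,\kappa_{GA}^{1/2}$. Hence $\kappa_{EM}\le c\,\kappa_{GA}^3$. $\square$

The Hermite expansion in Lemma 3 is a standard way of bounding $\chi^2$ distances between Gaussian mixtures through their moments (see Wu & Yang, 2020). What matters here is the second term of Eq. (12). It is proportional to the difference of the covariances, and that difference also lengthens $v^*$. The two effects cancel in Lemma 4.

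The same method gives a linear comparison in the setting of Xu and Jordan's theorem, with no separation.

**Corollary 1** *Suppose that the model is correct, that only the means are estimated, and that their Fisher information is nonsingular. Then*
$$\kappa_{EM}\le\frac\pi{2\omega}\,\kappa_{GA}.$$
*If the covariances are all equal, then also*
$$\kappa_{EM}\le\mathrm e\,\frac{\max_j\alpha_j}{\sum_j\alpha_j^2}\,\kappa_{GA}.$$
*For equal proportions the last factor is $\mathrm e=2.718\ldots$, for all $K$ and $d$.*

**Proof.** Restrict $C$ and $F$ to the means. We still have $F\preceq C$, so $\kappa_{EM}\le\gamma/\lambda$ with $\gamma=\max_j\alpha_j/s_j$. The first bound of Lemma 2 used only a mean direction, and it gives the first claim.

For the second claim, Eq. (11) with $b_j=\alpha_jE_j\nabla f$ gives $\sum_j\alpha_j^2|E_j\nabla f|^2\le\Lambda\int f^2p$. Let $u$ be a unit eigenvector of the common covariance for its smallest eigenvalue $s$. Adding this inequality for $f=\cos(u^Tx/\sqrt s)$ and $f=\sin(u^Tx/\sqrt s)$ gives $\Lambda\ge\sum_j\alpha_j^2/(\mathrm es)$. $\square$

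## 5 Optimality of the exponents

We now show that EM can be polynomially slower than gradient ascent, by exactly the powers allowed in Section 4.

**Theorem 4** *Fix $d\ge2$, let $e_1,e_2$ be the first two coordinate vectors, and consider the correct model*
$$\tfrac12N(0,\sigma^2I)+\tfrac12N(e_1,\ \sigma^2I+e_2e_2^T).$$
*As $\sigma\to\infty$, we have $\kappa_{GA}\asymp\sigma^6$ and $\kappa_{EM}\asymp\sigma^8$. Thus the exponent $4/3$ in Theorem 3 is optimal in every dimension $d\ge2$.*

*For the univariate model $\frac12N(0,\sigma^2)+\frac12N(1,\sigma^2)$, we have $\kappa_{GA}=O(\sigma^8)$ and $\kappa_{EM}\ge c\,\sigma^{10}$.*

**Proof.** Constants in this proof may depend on $d$.

(1) Lemma 3 applies with $\epsilon=O(1/\sigma)$, $s=\sigma^2$ and $\|\Delta\|_F=1$. It gives $F(v^*)=O(\sigma^{-8})$, while $C(v^*)\ge4$. Lemma 3 also shows that $F(v)=O(\sigma^{-2})|v|^2$ for directions that change only the proportions. The same holds for the means and covariances because $F\preceq C$. Hence $\Lambda=O(\sigma^{-2})$.

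(2) To bound $\lambda$ from below, consider
$$G_v(t)=\int\mathrm e^{t^Tx-\sigma^2|t|^2/2}\,\dot p\,dx=R_1+\mathrm e^{\ell+g}R_2,$$
where $\ell=t_1$, $g=t_2^2/2$ and $R_j=a_j+\frac12b_j^Tt+\frac14t^TB_jt$. The right side does not depend on $\sigma$.

The coefficient of $t^\beta$ in $G_v$ is $\sigma^{|\beta|}\int He_\beta(x/\sigma)\,\dot p\,dx/\beta!$, where $He_\beta$ is a Hermite polynomial. Each moment of $x/\sigma$ under $p$ stays bounded. By Eq. (11), this coefficient is therefore $O(\sigma^{|\beta|})\sqrt{F(v)}$.

We claim that $v=0$ if all coefficients of degree at most four vanish. Write $R_2=a+L+S$, with $L$ a linear form and $S$ a quadratic form. The terms of degree three give
$$a(\ell g+\ell^3/6)+L(g+\ell^2/2)+S\ell=0.$$
Setting $t_1=0$ shows that $L=b\ell$ for a scalar $b$. It follows that $S=-(a+b)g-(a/6+b/2)\ell^2$. The terms of degree four then equal
$$-\Big(\frac a2+b\Big)g^2-\frac a6\,\ell^2g-\Big(\frac a{24}+\frac b{12}\Big)\ell^4.$$
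Hence $a=b=0$, so $R_2=0$ and then $R_1=0$. This proves the claim.

The coefficients of degree at most four are thus an injective linear function of $v$ that does not depend on $\sigma$. Consequently $|v|^2=O(\sigma^8)F(v)$, and the maximum is regular. With part (1) we obtain $\kappa_{GA}=O(\sigma^6)$ and $\kappa_{EM}\ge c\,\sigma^8$. Theorem 3 gives the two reverse bounds.

(3) In the univariate model $\Delta=0$, so $F(v^*)=O(\sigma^{-10})$, and again $\Lambda=O(\sigma^{-2})$. The function $G_v=R_1+\mathrm e^tR_2$ solves the sixth-order equation $\partial_t^3(\partial_t-1)^3G_v=0$. Its coefficients of degree at most five therefore determine it, and so determine $v$. As in part (2), $\lambda\ge c\,\sigma^{-10}$, and the claims follow. $\square$

Part (2) uses the known principle that, in high noise, the eigenvalues of the Fisher information are graded by the order of the moments that detect them (Fan et al., 2021; see also Katsevich & Bandeira, 2020). Améndola, Ranestad and Sturmfels (2018) showed that moments up to order three fail to identify a mixture of two Gaussians even when a parameter count suggests that they should. Lemma 4 may be read as a uniform quantitative counterpart of that failure.

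The exponent for arbitrary data has a different source. A few data points shared by two components can cancel nearly all the curvature in the direction where $C$ is largest.

**Theorem 5** *There are finite data sets in $\mathbb R^2$ and regular maxima, with $K=2$ and $\omega\ge1/10$, for which $\kappa_{GA}$ is arbitrarily large and $\kappa_{EM}\ge c\,\kappa_{GA}^2$. Thus the exponent $2$ in Theorem 2 is optimal.*

**Proof.** For small $r>0$, take
$$\alpha_1=\tfrac19,\qquad\alpha_2=\tfrac89,\qquad m_1=m_2=0,\qquad\Sigma_1=\mathrm{diag}(r^4,1),\qquad\Sigma_2=4r^2I.$$
We construct a finitely supported $\mu$ that is invariant under changes of sign of the coordinates. Put $z=x_1/r^2$. On the axis $x_2=0$,
$$h_1/h_2=\tfrac12\exp(-z^2/2+r^2z^2/8).\tag{14}$$

(1) *Shared points.* For $v\in T$ let $D_v=Q_1-Q_2$, and write $D_v=c_0+c_1z+c_2z^2$ on the axis. Let $v_0$ have $B_1=e_1e_1^T$ and $B_2=-e_1e_1^T/8$, with all other entries zero. Gaussian integration by parts gives
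$$C(v_0,v)=\frac{\alpha_1}2\,\partial_{x_1}^2D_v=\frac{\alpha_1c_2}{r^4}.$$
On the axis, direct substitution gives
$$2r^4D_{v_0}=R(z):=z^2-1+\frac{r^4z^2-4r^2}{128}.$$

Let $\nu$ have mass $\nu_0$ at the origin and mass $\nu_1/2$ at each of the axis points $z=\pm\sqrt6$. Determine $\nu_0$ and $\nu_1$ by
$$\int R\,d\nu=0,\qquad\int Rz^2\,d\nu=2\alpha_1(1-r^8).$$
As $r\to0$, we have $\nu_0\to\alpha_1/3$ and $\nu_1\to\alpha_1/15$. On these three points we set $\mu=\nu/(h_1h_2)$. With $F_0(v)=C(v)-\int D_v^2\,d\nu$, the two equations and the symmetry of $\nu$ give
$$F_0(v_0,v)=r^8\,C(v_0,v)\quad\text{for all }v\in T.\tag{15}$$

(2) *Stationarity.* By symmetry, Eq. (5) reduces to the six equations
$$\int h_j\cdot(1,y_1^2,y_2^2)\,d\mu=\alpha_j(1,1,1),\qquad y=\Sigma_j^{-1/2}x,\quad j=1,2.$$
By Eq. (14), the contributions of the shared points converge to $\alpha_1(0.568\ldots,\,0.409\ldots,\,0)$ for $j=1$, and to $\alpha_2(0.468\ldots,\,0,\,0)$ for $j=2$. In each case the limiting deficit is a vector with positive entries.

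Any such vector is a positive combination of three linearly independent vectors $(1,y_1^2,y_2^2)$ with $y_1,y_2>0$. Fix three such pairs $y$ for each $j$, and add the six orbits $\Sigma_j^{1/2}(\pm y_1,\pm y_2)^T$ to the support.

On the orbits added for component $j$, we have $1-h_j\le\mathrm e^{-c/r^2}$. The six linear equations for their masses therefore converge to an invertible block diagonal system with a positive solution. For small $r$ they have a positive, bounded solution. Then $\Theta$ is stationary, and $\mu$ has total mass $\alpha_1+\alpha_2=1$.

On the added orbits, $D_v^2$ is at most a fixed power of $1/r$ times $C(v)$. Hence
$$0\preceq F_0-F\preceq\mathrm e^{-c/r^2}C.\tag{16}$$

(3) *The remaining directions.* Let $W=\{w\in T:C(v_0,w)=0\}$. For $w\in W$ we have $c_2=0$. Both $\int d\nu$ and $\int z^2d\nu$ tend to $2\alpha_1/5$, so
$$\int D_w^2\,d\nu=\big(2\alpha_1/5+o(1)\big)(c_0^2+c_1^2).$$

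Expand $Q_j$ in Hermite polynomials of $y=\Sigma_j^{-1/2}x$. By Cauchy–Schwarz, $Q_j(0)^2$ is at most twice the mean square of the even part of $Q_j$. The squared coefficient of $z$ is at most the mean square of the odd part. A second application of Cauchy–Schwarz gives
$$c_0^2+c_1^2\le\Big(\frac2{\alpha_1}+\frac2{\alpha_2}\Big)C(w)=\frac9{4\alpha_1}C(w).$$
Thus $\int D_w^2\,d\nu\le(9/10+o(1))\,C(w)$. For small $r$ we conclude that $C/20\preceq F_0\preceq C$ on $W$.

(4) *The condition numbers.* Write $v=\theta v_0+w$ with $w\in W$. Equation (15) gives
$$F_0(v)=\theta^2r^8C(v_0)+F_0(w).$$
In particular $F_0\succeq r^8C$, so Eq. (16) gives $F_0/2\preceq F\preceq F_0$. The maximum is therefore regular, and $\kappa_{EM}\ge C(v_0)/F(v_0)\ge r^{-8}$.

In coordinates, $W$ is the hyperplane $(B_1)_{11}=r^4(B_2)_{11}/16$. Hence $|v|^2\asymp\theta^2+|w|^2$. In Eq. (2), the coefficient of $(B_1)_{11}^2$ is of order $r^{-8}$, and every other coefficient lies between $c$ and $O(r^{-4})$. It follows that
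$$r^8C(v_0)\asymp1,\qquad c|w|^2\le C(w)\le O(r^{-4})|w|^2\quad(w\in W).$$
Thus $\kappa_{GA}=O(r^{-4})$, and $\kappa_{EM}\ge c\,\kappa_{GA}^2$. By Theorem 2, $\kappa_{GA}\to\infty$ as $r\to0$.

Finally, for each $r$, approximate the masses of $\mu$ by rationals, which gives the empirical distribution of a finite data set. By the implicit function theorem, a sufficiently close approximation has a nearby regular maximum with $\omega\ge1/10$, at which both condition numbers have changed by at most a factor of two. $\square$

## 6 Conclusions

The inequality $\kappa_{EM}<\kappa_{GA}$ of Xu and Jordan holds for the full EM update up to a fixed level of overlap. With unrestricted overlap it fails, even for two univariate components with equal proportions and variances. A power law takes its place. For proportions bounded below, the optimal exponent is $4/3$ for a correct model and $2$ for arbitrary data, uniformly in the dimension, the covariances and the separation.

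There is no comparison in the other direction. An affine change of the data leaves $\kappa_{EM}$ unchanged, while Eq. (6) shows that rescaling can make $\kappa_{GA}$ arbitrarily large. The same invariance shows that the power laws remain valid if gradient ascent is allowed the most favorable affine preprocessing of the data.

Our results are local, and they concern gradient ascent in the coordinates used by Xu and Jordan. For a correct model, two exponents remain undetermined. In dimension one the best exponent lies between $5/4$ and $4/3$. If the constant may not depend on the proportions, the best exponent lies between $4/3$ and $3$.
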